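# Unsupervised Risk Estimation from Seed Predictors: Exact Error Exponents for Generative Bayes Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinhardt and Liang showed that three conditionally independent views let one estimate a model's risk from unlabeled data, and asked which other Bayes nets do. We give a minimax answer for Bayes nets with arbitrary hidden variables and state spaces in which the views are descendants of the label. (With fewer than four classes, our lower bounds also require the label to have no parents.) We assume a bounded loss that is additive across views, and seed predictors on some views with class-conditional error at most $r$. For each net and number of classes, the minimax error from $m$ samples is $\Theta(r^\kappa+m^{-1/2})$ for small $r$, where $\kappa\in[1,\infty]$ is computed from the graph. For every $r<1/2$, a triangle condition characterizes uniformly consistent estimation; in particular, three conditionally independent views are necessary. With $k$ classes and fewer than a small multiple of $k/\log k$ samples, a vote of the seeds is optimal up to constants.

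## 1. Introduction

*Unsupervised risk estimation* asks for the risk $R=\mathbb E_{p^*}[L(x,y)]$ of a model when only samples of $x$ are available. Some assumption must connect $x$ to $y$. Which structural assumptions are enough? Following a line of work begun by Dawid & Skene (1979), Steinhardt & Liang (2016) showed that it suffices for $x$ to split into three informative views that are independent given $y$, provided the loss is additive across them. Their estimator never models $p^*(x\mid y)$, so its sample complexity does not depend on the size of the views. They left two questions open: which Bayes nets permit risk estimation, and how many views are needed when the views are dependent.

We answer both questions in a minimax formulation that keeps this freedom from modeling. Some views carry a *seed predictor* whose error on each class is at most $r<1/2$. Treating one seed as the label estimates the risk to within $O(r)$. We determine how much better one can do, given only the graph.

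Earlier treatments of dependence mostly give sufficient conditions for exact recovery. Weak supervision uses independent pairs and triples of predictors (Ratner et al., 2019; Fu et al., 2020; Lee et al., 2026), or binary latent groups (Jaffe et al., 2016). The closest exact criterion that we know is the odd-cycle rule for Gaussian one-factor models (Stanghellini, 1997; Vicard, 2000), which reappears in our two-class case.

A second literature studies generic or local identifiability with fixed finite state spaces (Allman et al., 2009; 2015; Stanghellini & Vantaggi, 2013), and recovery by conditioning on observed variables (Gordon et al., 2023). These guarantees are not uniform over state spaces, and the difference matters. A chain of four views is generically identifiable, yet we will see that its minimax error is of order $r$ at every large sample size.

The main obstacle is that the distributions generated by unrestricted hidden variables have no known description, even for three views (Wolfe et al., 2019). They satisfy independence constraints and Finner's inequalities (Finner, 1992; Renou et al., 2019), along with many other constraints. We show that near a perfect predictor, up to constants and one fixed noise distribution, these two kinds of constraint are the only ones.

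The following results hold under Assumption 2.1. The lower bounds also require that $y$ has no parents or that there are $k\ge4$ classes.

- **Exact exponent:** for fixed $k$ and small $r$, the minimax error is $\Theta(r^{\kappa_k}+m^{-1/2})$. The exponent is given by fractional covering numbers and a finite linear system, and it is the same for all $k\ge3$ (Theorem 2.4).
- **Graphical criterion:** for $k\ge 3$ and any $r<1/2$, the minimax error tends to zero exactly when every view is separated by $y$ from some seed, and every component of the seeds' independence graph contains a triangle. A variant holds for $k=2$ (Theorem 3.2).
- **Many classes:** when $m\le ck/\log k$, for a constant $c$ depending on the graph, no estimator improves on a vote of the seeds by more than a constant factor (Theorem 4.2).

The seed assumption is stronger than the rank condition of Steinhardt & Liang, so our upper bounds do not subsume their theorem. In exchange, it fixes the class identities and removes any dependence on the smallest class probability.

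## 2. Framework and Estimation Algorithm

Fix a directed acyclic graph $\mathcal G$. Its nodes are a label $y\in[k]$ with $k\ge2$, $N$ observed views $x_w$, and any number of hidden variables. A set $V$ of $n\ge1$ views is *seeded*: each $v\in V$ has a known predictor $z_v=g_v(x_v)\in[k]$. The model being evaluated enters only through $L$ and need not be accurate.

**Assumption 2.1.** *Let $0<r<1/2$.*

1. *$p^*$ is Markov with respect to $\mathcal G$, and every view is a descendant of $y$.*
2. *$p^*(z_v\ne j\mid y=j)\le r$ for each $v\in V$ and each class $j$ of positive probability.*
3. *$L(x,y)=A(x)-\sum_w f_w(x_w,y)$, where $A$ and the $f_w$ take values in $[0,1]$.*

Let
$$\mathcal E_m(k,r)=\inf_{\hat R}\ \sup\ \mathbb E|\hat R-R|.$$
The supremum is over all standard Borel state spaces, seeds, losses and distributions satisfying Assumption 2.1. The estimator sees $m$ independent copies of $x$ and knows everything except $p^*$. Our lower bounds use one more condition:

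**(P)** *Either $y$ has no parents, or $k\ge4$.*

Unless stated otherwise, $c$ and $K$ are positive constants that depend only on $\mathcal G$ and $k$, and may change from line to line. For a signed measure $Q$, we write $Q(\varphi)=\int\varphi\,dQ$.

**Sources.** For a node $a\ne y$, let $S_a$ be the set of views reachable from $a$ by a directed path, possibly of length zero, that avoids $y$. The *sources* are the sets $S_a$ for which $a$ is not an ancestor of $y$. If $y$ has parents there is one more source, the union $S_0$ of the sets $S_a$ over all proper ancestors of $y$.

Write each node as a function of its parents and an independent noise. The event $\{y=j\}$ involves only the noises of $y$ and its ancestors. Hence, given $y=j$, there are independent variables $U_S$, one per source, such that view $w$ is a function of $(U_S)_{S\ni w}$. We call any law generated this way a *network law*. Views may also use private randomness, since $w\in S_w$.

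Two views are *linked* if some source contains both. "Connected" always refers to this relation. Two sets of views are *unlinked* if no link joins them; such sets are disjoint, and independent given $y$. A *hub* is a view, seeded or not, that is linked to every seeded view.

For $C\subseteq V$, define the fractional covering number
$$\rho(C)=\min\Big\{\sum_S\beta_S:\ \beta\ge0,\ \sum_{S\ni v}\beta_S\ge1\text{ for all }v\in C\Big\}.$$
It is monotone and subadditive, and equals $1$ on singletons.

Finner's inequality concerns events $E_v$, each determined by view $v$ of a network law. It states that $\mathbb P(\bigcap_vE_v)\le\prod_v\mathbb P(E_v)^{\alpha_v}$ whenever $\alpha\ge0$ and $\sum_{v\in S}\alpha_v\le1$ for every source $S$. By linear programming duality,
$$p^*(z_v\ne j\text{ for all }v\in C\mid y=j)\le r^{\rho(C)}.\tag{1}$$

**Voting.** Let $E_j(z)=\{v:z_v\ne j\}$, let $\hat y$ be a class minimizing $\rho(E_j(z))$, and put
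$$\kappa_{\rm vote}=\min_{B\subseteq V}\max\{\rho(B),\rho(V\setminus B)\}.$$
If $\hat y\ne y$, then $V\setminus E_y\subseteq E_{\hat y}$, so $\rho(E_y)\ge\kappa_{\rm vote}$. By (1), this has probability at most $2^nr^{\kappa_{\rm vote}}$. The sample mean of $L(x,\hat y)$ therefore has expected error at most
$$N2^nr^{\kappa_{\rm vote}}+(N+1)/\sqrt m.\tag{2}$$

**Confusions.** Voting ignores the exact independences. To account for them, start from perfect seeds and ask how mass can move between classes, to first order, without changing the law of $z$.

**Definition 2.2.** A nonempty set $C\subseteq V$ is *$t$-forbidden* if it is disconnected or $\rho(C)>t$. A *$t$-confusion* is a tuple $(\Delta_1,\dots,\Delta_k)$ of signed measures on $[k]^V$ such that $\sum_j\Delta_j=0$ and
$$\Delta_j(z_C=a)=0\quad\text{for all }j,\text{ all $t$-forbidden }C,\text{ and all }a\in([k]\setminus\{j\})^C.\tag{3}$$
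It is *harmful* if $\Delta_j(z_v=i)\ne0$ for some $i,j,v$.

If there is a hub, set $\kappa_k=\kappa_{\rm vote}$. Otherwise, $\kappa_k$ is the least $t\ge0$ that admits a harmful $t$-confusion, or $\infty$ if there is none.

Only the finitely many values $t=\rho(C)$ need to be tried, and each gives a linear system. Section A proves the following.

**Lemma 2.3.** *We have $1\le\kappa_{\rm vote}\le\kappa_3\le\kappa_2$, and $\kappa_k=\kappa_3$ for all $k\ge3$. Moreover $\rho(V)\le2\kappa_{\rm vote}$, and every finite $\kappa_k$ is at most $\rho(V)$.*

**Algorithm 1** (risk estimation).

1. If there is a hub, return the sample mean of $L(x,\hat y)$.
2. For each sample, view $w$ and class $j$, draw a bit $h_{w,j}$ with mean $f_w(x_w,j)$. Let $\hat P$ be the empirical law of the *outputs* $(z,h)$.
3. Let $\mathcal F$ be the compact set of tuples $Q_j=\pi_jP_j$, where $\pi$ is a probability vector and each $P_j$ is a law on outputs that satisfies (1) and makes unlinked sets independent. Choose $Q'\in\mathcal F$ minimizing $\|\sum_jQ'_j-\hat P\|_1$.
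4. Return the sample mean of $A$ minus $\sum_{w,j}Q'_j(h_{w,j})$.

With the convention $r^\infty=0$, our main result is that this algorithm is optimal.

**Theorem 2.4.** *For every $\mathcal G$ and $k$ there are $c,K,r_0>0$ such that the following hold under Assumption 2.1, for all $m\ge1$.*

1. *If $r\le r_0$, Algorithm 1 satisfies $\mathbb E|\hat R-R|\le K(r^{\kappa_k}+m^{-1/2})$.*
2. *If (P) holds, then $\mathcal E_m(k,r)\ge c(r^{\kappa_k}+m^{-1/2})$ for all $r\in(0,1/2)$.*

Together with Lemma 2.3, this gives a dichotomy. The best estimator either removes the error floor entirely or at most doubles the exponent of voting. We prove part 1 now and part 2 in Section 5.

*Proof of part 1.* By (2), we may assume there is no hub. Take $Q,Q'\in\mathcal F$ and put
$$\Delta_j=Q'_j-Q_j,\qquad\eta=\Big\|\sum_j\Delta_j\Big\|_1,\qquad\epsilon_u=\sum_{i,j}|\Delta_j(z_u=i)|,\qquad\epsilon=\max_{u\in V}\epsilon_u.$$

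We first show that a seed $u$ calibrates everything unlinked from it. Let $\varphi\in[0,1]$ depend on the outputs of views not linked to $u$. We claim that
$$\sum_j|\Delta_j(\varphi)|\le\frac{\eta+2\epsilon_u}{1-2r}.\tag{4}$$
Let $M_j$ and $M'_j$ be the laws of $z_u$ under $P_j$ and $P'_j$. By independence,
$$\sum_j\Delta_j(\varphi)M'_j=\sum_j\Delta_j\big(\varphi\,\mathbb 1[z_u=\cdot]\big)-\sum_jQ_j(\varphi)(M'_j-M_j).$$
The first term on the right has $\ell^1$ norm at most $\eta$. The second has norm at most $2\epsilon_u$, because $\pi_j\|M_j'-M_j\|_1\le2\|\pi'_jM'_j-\pi_jM_j\|_1$. Each $M'_j$ is within $2r$ of the $j$th unit vector, so the left side has norm at least $(1-2r)\sum_j|\Delta_j(\varphi)|$. This proves (4).

Now let $r\le1/4$, and let $t$ be the largest value of $\rho$ that is smaller than $\kappa_k$. No $t$-confusion is harmful. Hence the marginals $\Delta_j(z_v=i)$ are fixed linear functions of $\sum_j\Delta_j$ and the left sides of (3), and so
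$$\epsilon\le K\Big(\eta+\max|\Delta_j(z_C=a)|\Big),$$
where the maximum is over the triples $(j,C,a)$ in (3). There are two kinds of forbidden set.

- If $\rho(C)>t$, then $\rho(C)\ge\kappa_k$, and (1) gives $|\Delta_j(z_C=a)|\le r^{\kappa_k}$.
- If $C$ splits into nonempty unlinked sets $C_1,C_2$, then $Q_j(z_C=a)=q_1q_2/\pi_j$, where $q_i=Q_j(z_{C_i}=a_{C_i})$. On the convex cone $0\le q_1,q_2\le r\pi_j$, the partial derivatives of this function are at most $r$ in absolute value. Applying (4) to $q_1$ and $q_2$ gives $|\Delta_j(z_C=a)|\le Kr(\eta+\epsilon)$.

Thus $\epsilon\le K(\eta+r^{\kappa_k}+r\epsilon)$. For small enough $r_0$, this gives $\epsilon\le K(\eta+r^{\kappa_k})$.

Since there is no hub, (4) applies to every bit $h_{w,j}$. Take $Q$ to be the true tuple and $Q'$ the fitted one. Then $\eta\le2\|\hat P-\sum_jQ_j\|_1$, whose expectation is at most $K/\sqrt m$ because the outputs take boundedly many values. The sample mean of $A$ contributes at most $1/\sqrt m$. ∎

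## 3. From Exponents to Graphs

To read the exponent off a graph, we first extract the equations that every confusion satisfies. Let $H$ be the *independence graph* on $V$, whose edges are the unlinked pairs.

Given a confusion $\Delta$ and a function $\varphi$ on $[k]^V$, define vectors $\bar\varphi,\dot\varphi\in\mathbb R^k$ by
$$\bar\varphi_j=\varphi(j,\dots,j),\qquad\dot\varphi_j=k\,\Delta_j(\varphi-\bar\varphi_j).$$
Let $\Pi=\operatorname{diag}(k\Delta_j(1))$. Let $\Lambda_v$ be the matrix whose $i$th column is $\dot\varphi$ for $\varphi=\mathbb 1[z_v=i]$. These record the changes in the class prior and in the conditional law of seed $v$. The confusion is harmful exactly when $(\Pi,\Lambda)\ne0$.

Call a pair $(\Pi,\Lambda)$ *admissible* if:

- $\Pi$ is diagonal with trace zero, and $\Lambda_v\mathbf 1=0$ for all $v$;
- $\Lambda_u^\top+\Lambda_v+\Pi=0$ for every edge $uv$ of $H$;
- $\Lambda_v=\Pi=0$ whenever $v$ lies in a triangle of $H$.

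**Lemma 3.1.** *The pair of every confusion is admissible. If $\varphi$ depends only on $z_C$, and $C$ is unlinked from some seeded view, then $\dot\varphi=\Lambda_v\bar\varphi$ for every $v\in C$.*

*Proof.* The first condition is immediate. Suppose $\varphi$ and $\psi$ depend on unlinked sets. Then $(\varphi-\bar\varphi_j)(\psi-\bar\psi_j)$ is a combination of indicators $\mathbb 1[z_B=a]$ with $B$ disconnected and $a$ avoiding $j$. So $\Delta_j$ annihilates it, which gives the product rule
$$\dot\chi_j=\dot\varphi_j\bar\psi_j+\bar\varphi_j\dot\psi_j\qquad\text{for }\chi=\varphi\psi.\tag{5}$$

The condition $\sum_j\Delta_j(\chi)=0$ reads $\mathbf 1^\top(\dot\chi+\Pi\bar\chi)=0$. Taking $\psi=\mathbb 1[z_u=i]$ for each $i$, with $u$ unlinked from $C$, gives $\dot\varphi=-(\Lambda_u^\top+\Pi)\bar\varphi$. The case $C=\{v\}$ is the edge equation, and then $\dot\varphi=\Lambda_v\bar\varphi$ follows.

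On a triangle $u,v,w$, the edge equations force $\Lambda_u=\Lambda_v=\Lambda_w$. For $i\ne i'$, take $\varphi=\mathbb 1[z_u=i,z_v=i']$. Then $\bar\varphi=0$, so $\dot\varphi=0$. But (5) gives $\dot\varphi_i=(\Lambda_v)_{ii'}$. So $\Lambda_v$ is diagonal with zero row sums. It therefore vanishes, and so does $\Pi$. ∎

This leads to the graphical criterion, proved in Section A.

**Theorem 3.2.** *Suppose Assumption 2.1 and (P) hold.*

1. *The error floor $\lim_m\mathcal E_m(k,r)$ is $o(r)$ as $r\to0$ if and only if $V$ is not covered by one or two sources.*
2. *Fix any $r\in(0,1/2)$. Then $\mathcal E_m(k,r)\to0$ if and only if there is no hub and*
   - *for $k\ge3$, every component of $H$ contains a triangle;*
   - *for $k=2$, $H$ contains a triangle and every component of $H$ contains an odd cycle.*

   *These are exactly the cases in which $\kappa_k=\infty$.*

**Examples.** In the table, $y$ is a root and every view is a seeded child of $y$.

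| Structure given $y$ | $\kappa_{\rm vote}$ | $\kappa_k$ |
|---|---|---|
| Two independent views | $1$ | $1$ |
| Three independent views | $2$ | $\infty$ |
| Chain $x_1\to\dots\to x_n$ | $1$ | $1$ |
| Ring of six views, neighbors sharing a hidden parent | $2$ | $\infty$ |
| $n$ views, every $d$ sharing a hidden parent, $2\le d\le n/2$ | $\lceil n/2\rceil/d$ | $\lceil n/2\rceil/d$ |
| The same $n$ views, plus one independent view | $\le\lceil n/2\rceil/d+1$ | $n/d$ |

In the fifth row, every view is a hub and $\rho(C)=\max(1,|C|/d)$ for nonempty $C$. This gives the trade-off between dependence and the number of views: if each hidden cause can reach $d$ views, an error floor of order $r^t$ takes about $2dt$ views.

The last row shows that one independent view roughly doubles the exponent. To check it, let $C$ be the original $n$ views. The exponent is finite by Theorem 3.2, and every connected set has $\rho\le n/d$, so $\kappa_k\le n/d$. If $t<n/d$, then $C$ is forbidden. Lemma 3.1 with $\varphi=\mathbb 1[z_C\equiv i]$ then makes $\Lambda_v$ diagonal, hence zero, for $v\in C$. For the extra view $u$, the matrix $\Lambda_u=-\Pi$ is also diagonal, hence zero. So no $t$-confusion is harmful.

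**Learning.** The same exponent governs the choice of a model.

**Corollary 3.3.** *Let $\Theta$ be a finite set of models whose losses satisfy Assumption 2.1, and let $r\le r_0$. The model with the smallest estimated risk has expected excess risk at most $K\big(r^{\kappa_k}+\sqrt{\log(2|\Theta|)/m}\big)$. Under (P), every learner has worst-case expected excess risk at least $cr^{\kappa_k}$, even when $|\Theta|=2$.*

The upper bound follows from the proof of Theorem 2.4, using Hoeffding's inequality and a union bound over $\Theta$ for each empirical mean. The lower bound is proved at the end of Section 5.

## 4. Lower Bounds

A confusion is only a first-order object, and it ignores positivity. We need two actual distributions that no amount of unlabeled data can distinguish. We first extend the confusion to an exact solution in signed measures. We then convolve every class with the *same* noise. This preserves equality of the unlabeled laws, and the next theorem shows that it also produces network laws.

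Identify $[k]$ with $\mathbb Z_k$. Let $W$ be either $V$ or $V\cup\{*\}$, where $*$ is an extra output of some view and lies in the same sources as that view. Set $\rho(C)=\rho(C\cap V)$. A signed measure of nonzero total mass *factorizes* if, after normalization, its marginal on the union of two unlinked sets is always the product of their marginals.

**Theorem 4.1.** *There is $c_0>0$ such that for every $r\in(0,1/2)$ there is a law $\nu$ on $\mathbb Z_k^W$, each of whose coordinates is zero with probability at least $3/4$, with the following property. Let $\mu$ be a factorizing signed measure of total mass one on vectors $e\in\mathbb Z_k^W$, such that*
$$|\mu(e_C=a)|\le c_0r^{\rho(C)}\quad\text{for all }C\ne\emptyset\text{ and }a\in(\mathbb Z_k\setminus\{0\})^C.\tag{6}$$
*Then $\mu*\nu$ is a network law under which each $e_v$, $v\in V$, is nonzero with probability at most $r$. Its source variables have a law that does not depend on $\mu$, on a finite set that does not depend on $r$.*

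**Many classes.** Algorithm 1 improves on voting by using independence within each class. Doing so requires a sample size nearly linear in the number of classes.

**Theorem 4.2.** *There is $c>0$, depending only on $\mathcal G$, such that under Assumption 2.1,*
$$\mathcal E_m(k,r)\ge c\,(r^{\kappa_{\rm vote}}+m^{-1/2})\qquad\text{whenever }1\le m\le ck/\log k.$$

This matches (2), whose constants do not depend on $k$. For three independent views, the minimax error in this range is $\Theta(r^2+m^{-1/2})$. The proof is in Section B.

## 5. Lower Bounds: Proofs

### Proof of Theorem 4.1

Let $I_C$ be the space of signed measures supported on vectors that vanish outside $C$, and that sum to zero along each coordinate in $C$. It has the basis
$$b_{C,a}=\bigotimes_{v\in C}(\delta_{a_v}-\delta_0)\otimes\bigotimes_{v\notin C}\delta_0,\qquad a\in(\mathbb Z_k\setminus\{0\})^C.$$
Every signed measure decomposes uniquely as $\mu=\sum_C\mu_C$, where $\mu_C=\sum_a\mu(e_C=a)\,b_{C,a}\in I_C$.

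**One connected set.** Fix a nonempty connected $C$. We construct a law $\nu_C$ such that $\nu_C+D$ is a network law for every $D\in I_C$ with $\|D\|_1\le cr^{\rho(C)}$. The construction combines a perturbation of the uniform law, in the spirit of Evans (2018), with the usual extremal example for fractional covers (Friedgut & Kahn, 1998).

Choose a spanning tree of $C$. For each tree edge and each index $a$, place an independent uniform sign in a source containing both endpoints. Let $s_{v,a}$ be the product of the signs with index $a$ on the edges at $v$. Coordinate $v$ privately draws $\xi_v$ from
$$\mathrm{Unif}(\mathbb Z_k)+\sum_a\lambda_{v,a}s_{v,a}(\delta_{a_v}-\delta_0).$$
This is a probability law if every $|\lambda_{v,a}|\le k^{-|C|-1}$.

A product $\prod_{v\in B}s_{v,a(v)}$ with $B\neq\emptyset$ has nonzero mean only if each sign in it occurs twice. As the tree is connected, this forces $B=C$ and $a(v)$ constant. So $\xi$ has law $\mathrm{Unif}+D'$, where $D'=\sum_a(\prod_v\lambda_{v,a})b_{C,a}$. Every $D'\in I_C$ with $\|D'\|_1\le c$ arises in this way.

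Let $\beta$ attain $\rho(C)$. Independently switch on each source $S$ with probability $r^{\beta_S}$. Give each coordinate a private coin with success probability $q=2^{-n-3}$. A coordinate in $C\cap V$ is *active* if its coin succeeds and all its sources are on. If $*\in C$, it is active when its coin succeeds. Active coordinates output $\xi_v$, and all others output $0$.

All proper marginals of $D'$ vanish. The output law is therefore $\nu_C+p_CD'$, where $\nu_C$ does not depend on $D'$ and $p_C\ge q^{|C|}r^{\rho(C)}$ is the probability that all of $C$ is active. This proves the claim. Each seeded coordinate is active with probability at most $qr$, and $*$ with probability at most $q$.

Let $\nu$ be the convolution of the $\nu_C$ over all nonempty connected $C$. There are at most $2^{n+1}$ factors, so each coordinate of $\nu$ is zero with probability at least $3/4$.

**Factoring $\mu$.** Define $\|\mu\|_r=\sum_Cr^{-\rho(C)}\|\mu_C\|_1$. Since $I_C*I_{C'}\subseteq I_{C\cup C'}$ and $\rho$ is subadditive, this norm is submultiplicative under convolution. By (6), $\|\mu-\delta_0\|_r\le Kc_0$. For small $c_0$, the convolution logarithm $\theta=\log\mu$ therefore exists, with $\theta_\emptyset=0$ and $\|\theta\|_r\le Kc_0$.

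As with cumulants and log-mean linear parameters (Roverato et al., 2013), $\theta_C$ vanishes when $C$ is disconnected. To see this, note that resetting the coordinates outside $C$ to zero is a convolution homomorphism. It fixes $I_B$ for $B\subseteq C$ and kills every other $I_B$. If $C$ splits into nonempty unlinked sets $C_1,C_2$, the image of $\mu$ is the convolution of its marginals on $C_1$ and $C_2$. Its logarithm thus has components only on subsets of $C_1$ or of $C_2$.

It follows that $\mu$ is the convolution, over connected $C$, of the measures $\exp\theta_C=\delta_0+D_C$. Here $D_C\in I_C$ and $\|D_C\|_1\le Kc_0r^{\rho(C)}$. So $\mu*\nu$ is the convolution of the measures $\nu_C+\nu_C*D_C$.

We have $\nu_C*D_C\in I_C$ and $\|\nu_C*D_C\|_1\le\|D_C\|_1$. For small $c_0$, each factor is therefore realized by the construction above. Run these constructions independently and let each coordinate add its outputs. A seeded coordinate is nonzero with probability at most $2^{n+1}qr\le r$. The source variables are the signs and switches, whose law does not involve $\mu$. ∎

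### Extending a confusion

**Lemma 5.1.** *Suppose there is no hub.*

1. *Every confusion $\Delta$ is the derivative at $s=0$ of a smooth curve $(\tilde Q_j(s))_j$ of factorizing signed measures, with $\tilde Q_j(0)=\delta_{(j,\dots,j)}/k$ and $\sum_j\tilde Q_j(s)$ constant.*
2. *Every admissible pair comes from a $\rho(V)$-confusion.*

*Proof.* Take an admissible pair. Put $\pi_j(s)=(1+s\Pi_{jj})/k$, and solve
$$\frac{d}{ds}T_v=(I+s\Pi)^{-1}\Lambda_vT_v,\qquad T_v(0)=I.$$
Since $\Lambda_v\mathbf 1=0$, we have $T_v\mathbf 1=\mathbf 1$. For an edge $uv$ of $H$, the derivative of $T_u^\top(I+s\Pi)T_v$ is $T_u^\top(\Lambda_u^\top+\Pi+\Lambda_v)T_v=0$. Hence
$$T_u^\top(I+s\Pi)T_v=I.\tag{7}$$

The indicators $\varphi=\mathbb 1[z_C=a]$, with $C\subseteq V$ and $a\in[k-1]^C$, form a basis of the functions on $[k]^V$. Following Drton & Richardson (2008), we specify their means on connected sets and multiply over components. For nonempty connected $C$, define $\mu_\varphi(s)\in\mathbb R^k$ as follows.

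- If $C$ is unlinked from some seeded view, put $\mu_\varphi=T_v\bar\varphi$ for any $v\in C$. By the edge equations, the choice of $v$ does not matter.
- Otherwise, choose numbers $d_j(\varphi)$ summing to zero over $j$, and put $(\mu_\varphi)_j=(\bar\varphi_j/k+s\,d_j(\varphi))/\pi_j(s)$.

A general basis function is a product $\varphi_1\cdots\varphi_l$ over the components of $C$. Define
$$\tilde Q_j(s)(\varphi_1\cdots\varphi_l)=\pi_j(s)\prod_{i=1}^l\mu_{\varphi_i}(s)_j.$$
These measures factorize and have the required value at $s=0$. We check that their sum over $j$ is constant.

- For $l=0$, this holds because $\Pi$ has trace zero.
- For $l=1$, it follows from (7) and $T_u\mathbf 1=\mathbf 1$ in the first case, and from $\sum_jd_j=0$ in the second.
- For $l=2$, it follows from (7).
- For $l\ge3$, every vertex of $C$ lies in a triangle of $H$, so none of the factors depends on $s$.

For part 1, use the pair of $\Delta$ and take $d_j(\varphi)=\Delta_j(\varphi)$. By Lemma 3.1, the derivative of each $\mu_\varphi$ at zero is $\dot\varphi$. By (5), the derivative of $\tilde Q_j$ agrees with $\Delta_j$ on the whole basis.

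For part 2, take $d_j=0$. If $C$ is disconnected and $a$ avoids $j$, factorization gives $\tilde Q_j(s)(z_C=a)=O(s^2)$. So the derivative is a $\rho(V)$-confusion. As there is no hub, singletons fall under the first case above, so its pair is the given one. ∎

### From network laws to the Bayes net

An observed view may have to pass information to its children without revealing it to the estimator. Unrestricted state spaces allow this. The same phenomenon makes conditional independence hard to test (Shah & Peters, 2020).

Let $\mathcal Q$ be a family of joint laws of $y$ and finite-valued view outputs. The outputs include seeds satisfying Assumption 2.1(2). Suppose each view generates its output from $y$, private randomness and its source variables. Suppose also that the source variables are independent of each other and of $y$, and have fixed laws on a finite set $\mathcal U$. If $y$ has parents, suppose class $k$ has probability zero. Let $p$ be the number of proper ancestors of $y$.

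**Lemma 5.2.** *Let $f\in[0,1]$ be a function of $y$ and one view's output. The minimax error over $\mathcal Q$ of estimating $\mathbb Ef$ from $m$ samples of the outputs is at most $|\mathcal U|^{p}\,\mathcal E_m(k,r)$.*

*Proof.* Suppose first that $y$ has no parents. Each node $a\neq y$ draws its source variable. Its *message* lists this variable and everything received from its parents, including $y$ when available. Hidden nodes equal their messages.

View $w$ equals its output together with $\sigma_w(\text{message},\zeta_w)$. Here $\zeta_w$ is uniform on $[M]$, and $\sigma_w$ is a fixed permutation of the set of such pairs. Children decode by applying $\sigma_w^{-1}$. Every view receives $y$ and all its source variables, so it can generate its output. For each $\sigma$, this gives a distribution satisfying Assumption 2.1, with loss $-f$ and the prescribed value of $\mathbb Ef$.

Now draw the permutations independently and uniformly. If the $m$ values of $\zeta_w$ are distinct for each $w$, the encoded values form uniform tuples of distinct elements, independent of the outputs. Appending independent uniform values to the outputs therefore simulates the sample, averaged over $\sigma$, to within total variation $Nm^2/M$. Run any estimator, clipped to $[-1,0]$, on the simulated sample, and let $M\to\infty$.

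If $y$ has parents, its proper ancestors are all hidden. Each draws an independent uniform proposal in $\mathcal U$ and passes it on in its message. If all proposals equal $u$, the node $y$ *accepts* with probability $\mathbb P(U_{S_0}=u)$, and then draws from the prescribed class prior. In all other cases $y=k$, the outputs are fixed with every seed equal to $k$, and we set $f=0$.

Acceptance has probability $|\mathcal U|^{-p}$. Given acceptance, the common proposal has the law of $U_{S_0}$, and every view in $S_0$ has received it. The risk is thus scaled by $|\mathcal U|^{-p}$. The sample can again be simulated, by replacing each output vector with the fixed one with probability $1-|\mathcal U|^{-p}$. ∎

### Proof of Theorem 2.4, part 2

Estimating the mean of a coin is a special case of Lemma 5.2, so $\mathcal E_m\ge c/\sqrt m$. Suppose now that $\kappa=\kappa_k$ is finite.

Work with $k'=k$ classes if $y$ has no parents, and with $k'=3$ otherwise. By (P) and Lemma 2.3, $\kappa_{k'}=\kappa$. Put $s=c_1r^\kappa$ for a small constant $c_1$, and let $\tilde Q_j=\delta_{(j,\dots,j)}/k'$. We construct a second tuple $\tilde Q'$ with the same sum.

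*Without a hub.* Take a harmful $\kappa$-confusion $\Delta$, and let $\tilde Q'=\tilde Q(s)$ from Lemma 5.1. For $C\ne\emptyset$ and $a$ avoiding $j$,
$$|\tilde Q'_j(z_C=a)|\le s|\Delta_j(z_C=a)|+Ks^2\le Kc_1r^{\rho(C)}.$$
The first term is nonzero only when $\rho(C)\le\kappa$. The second is controlled because $\rho(C)\le\rho(V)\le2\kappa$, by Lemma 2.3.

*With a hub.* Give the hub an extra output $*$, equal to $0$ under each $\tilde Q_j$. Let $B$ attain $\kappa_{\rm vote}$, and let $z^\circ$ equal $2$ on $B$ and $1$ elsewhere. Obtain $\tilde Q'$ by adding $s\,\delta_{z^\circ}\otimes(\delta_1-\delta_0)$ to $\tilde Q_1$ and subtracting it from $\tilde Q_2$.

The marginals on $V$ are unchanged, and every set containing $*$ is connected, so these measures factorize. The added mass has error set $B$ in class $1$ and $V\setminus B$ in class $2$. Both sets have $\rho\le\kappa$.

In either case, normalize each class-$j$ measure and subtract $j$ from its seeded coordinates. For small $c_1$, the result satisfies (6). By Theorem 4.1, $Q_j=\tilde Q_j*\nu$ and $Q'_j=\tilde Q'_j*\nu$ are then positive multiples of network laws with seed errors at most $r$. Moreover $\sum_jQ_j=\sum_jQ'_j$.

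For some $j$, a one-coordinate marginal of $\tilde Q_j'-\tilde Q_j$ has $\ell^1$ norm at least $cs$. Convolution with a law that has mass at least $3/4$ at zero preserves at least half of this norm. So some indicator $f=\mathbb 1[y=j,z_v=i]$, with $v\in W$, has means differing by at least $cs$ under two laws with identical output distributions. Any estimator has expected error at least half this gap under one of them. Lemma 5.2 gives $\mathcal E_m\ge cr^\kappa$. ∎

For the lower bound in Corollary 3.3, take one model with loss $-f$ and one whose loss is the constant midway between the two possible risks. The better model differs between the two laws. By the simulation in Lemma 5.2, the two sample distributions, averaged over $\sigma$, are arbitrarily close. So under one of them, a learner picks the worse model with probability at least $1/2-o(1)$.

## 6. Discussion

Three independent views were introduced as a convenient sufficient condition. In the setting studied here they are also necessary for uniformly consistent estimation. Other structures can still be very useful: once no two sources cover the seeds, the error floor is a power of $r$ greater than one, and the graph determines that power.

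The exponent theorem concerns a fixed graph and small $r$. Its constants grow quickly with the graph, and we make no claim that Algorithm 1 is efficient for large graphs. Two cases remain.

**Open question.** What is the exponent when some views are not descendants of the label, or when the label has parents and $k\le3$? In the second case our upper bound holds, but the lower bound uses a spare class.

**Open question.** How does the error pass from $r^{\kappa_{\rm vote}}$ to $r^{\kappa_k}$ as $m$ grows beyond $k/\log k$?

## A. Proofs of Lemma 2.3 and Theorem 3.2

*Proof of Lemma 2.3.* The bounds $1\le\kappa_{\rm vote}\le\rho(V)\le2\kappa_{\rm vote}$ follow from monotonicity and subadditivity. This settles the case of a hub, so assume there is none. The system (3) does not change for $t\ge\rho(V)$, so every finite $\kappa_k$ is at most $\rho(V)$.

Let $\Delta$ be a nonzero $t$-confusion, and suppose $\Delta_j(z)\ne0$. Choose $z'$ in the support of $\Delta_j$ for which $E=E_j(z')$ contains $E_j(z)$ and is maximal. The event that the coordinates in $E$ equal $z'_E$ has $\Delta_j$-measure $\Delta_j(z')\neq0$. Hence $\rho(E_j(z))\le\rho(E)\le t$.

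Since $\sum_j\Delta_j=0$, the point $z$ also lies in the support of some $\Delta_i$ with $i\ne j$. As $V\setminus E_j(z)\subseteq E_i(z)$, we get $\kappa_{\rm vote}\le t$.

Appending zero measures shows that $\kappa_k$ is nonincreasing in $k$. Conversely, let $k\ge3$. A harmful confusion has $\Delta_j(z_v=i)\ne0$ for some $i\ne j$, because these quantities sum to zero over $j$. Map $j$ to $1$, $i$ to $2$, and every other class to $3$. Push the measures forward coordinatewise, and add those whose classes have merged. This preserves (3), the zero sum and harmfulness. Thus $\kappa_3\le\kappa_k$. ∎

*Proof of Theorem 3.2, part 1.* A nonempty set has $\rho=1$ exactly when it lies in one source. So if two sources do not suffice to cover $V$, then $\kappa_k\ge\kappa_{\rm vote}>1$.

Otherwise, choose $B$ such that $B$ and $V\setminus B$ each lie in a source. Then $\kappa_{\rm vote}=1$. With $z^\circ$ as in Section 5, the tuple $(\delta_{z^\circ},-\delta_{z^\circ},0,\dots,0)$ is a harmful $1$-confusion. Hence $\kappa_k=1$. In both cases, apply Theorem 2.4.

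*Part 2, necessity.* It suffices to show that $\kappa_k<\infty$ when the condition fails. This is clear if there is a hub. Otherwise, by Lemma 5.1, it suffices to give a nonzero admissible pair. Matrices not mentioned below are zero.

- If $k\ge3$ and a component of $H$ has no triangle, give each of its vertices the same nonzero antisymmetric matrix with zero row sums.
- If $k=2$ and a component is bipartite, give its two sides the matrices $\pm\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$.
- If $k=2$ and $H$ has no triangle, take $\Pi=\operatorname{diag}(2,-2)$ and $\Lambda_v=\begin{pmatrix}-1&1\\-1&1\end{pmatrix}$ for all $v$.

*Part 2, sufficiency.* Let $Q,Q'\in\mathcal F$ have the same sum. Since $r<1/2$, the class-conditional laws of any seed are linearly independent.

On a triangle of $H$, the observed law is therefore a sum of rank-one tensors whose factors are linearly independent in each mode. Such a representation is unique up to order (Kruskal, 1977). The class of each term is the unique symbol to which its factors give probability above $1/2$. So $\pi=\pi'$, and $\epsilon_u=0$ on every triangle.

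Suppose next that $k=2$. If $\pi_1\pi_2=0$, then $Q=Q'$. Otherwise, for an edge $uv$ of $H$, the covariance of $\mathbb 1[z_u=1]$ and $\mathbb 1[z_v=1]$ is $\pi_1\pi_2\gamma_u\gamma_v$, where $\gamma_v=P_1(z_v=1)-P_2(z_v=1)>0$. These products determine the $\gamma_v$ around an odd cycle. Together with the observed marginals, they give $\epsilon_u=0$ on that cycle.

So in either case, every component of $H$ contains a vertex with $\epsilon_u=0$. By (4), this propagates along edges to all of $V$. Since there is no hub, (4) then gives $\Delta_j(h_{w,j})=0$ for all $w,j$.

The set $\mathcal F$ is compact and depends only on $\mathcal G,k,r$. So these differences tend to zero uniformly as $\eta\to0$, and Algorithm 1 is uniformly consistent. Theorem 2.4(2) now forces $\kappa_k=\infty$. ∎

## B. Proof of Theorem 4.2

Constants here depend only on $\mathcal G$. Write $\kappa=\kappa_{\rm vote}$. Taking $c$ small forces $k$ to be large. The bound $c/\sqrt m$ holds as before. For the other term, we adapt the moment-matching method of Wu & Yang (2019).

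**A linear relation.** Let $B$ attain $\kappa$, put $B_1=B$ and $B_2=V\setminus B$, and let $z^\circ$ be as in Section 5. For $j\in\{1,2\}$, switch on sources with probabilities $r^{\beta_S}$, where $\beta$ attains $\rho(B_j)$.

For $C\subseteq B_j$, define a law $P_{j,C}$ on $\{1,2\}^V$. A view in $C$ outputs $3-j$ if all its sources are on, and every other output is $j$. This is a network law whose errors relative to $j$ are at most $r$.

Let $p_D\ge r^\kappa$ be the probability that all sources meeting $D\subseteq B_j$ are on. Put $b_D=(\delta_{3-j}-\delta_j)^{\otimes D}\otimes\delta_j^{\otimes V\setminus D}$. Then
$$P_{j,C}=\sum_{D\subseteq C}p_Db_D,\qquad\delta_{z^\circ}=\sum_{D\subseteq B_j}b_D.$$
By Möbius inversion, for each $j$ the measure $r^\kappa\delta_{z^\circ}$ is a combination of the $P_{j,C}$ with total absolute weight at most $3^n$. Subtract the two expressions and normalize. This gives coefficients $a_\tau$, indexed by *types* $\tau=(j,C)$, such that
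$$\sum_\tau a_\tau P_\tau=0,\qquad\sum_\tau|a_\tau|=1,\qquad\gamma:=\sum_{C}a_{(1,C)}\ge\frac{r^\kappa}{2\cdot3^n}.\tag{8}$$

**Random weights.** Let $J=\lfloor(k-1)/2\rfloor$ and $\ell=\lceil2\log J\rceil$. By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree at most $2\ell$ satisfies
$$|q(0)|\le\Big(\frac{\ell+1}{\ell-1}\Big)^{2\ell}\max_{[\ell^{-2},1]}|q|\le81\max_{[\ell^{-2},1]}|q|.$$
By the Hahn–Banach theorem, there is a signed measure $\sigma_0$ on $[\ell^{-2},1]$, of norm at most $81$, with $\int q\,d\sigma_0=q(0)$ for all such $q$.

Let $F(w)=(1-\mathsf T_\ell(1-2w))/(2\ell^2w)$, where $\mathsf T_\ell$ is the Chebyshev polynomial. Then $F$ has degree $\ell-1$ and $F(0)=1$, and $0\le F\le1/(\ell^2w)$ on the interval. So $\sigma=w^{-1}F(w)\sigma_0$ satisfies
$$\int w^i\,d\sigma=\mathbb 1[i=1]\ \ (1\le i\le\ell),\qquad1\le\int w\,d|\sigma|\le81,\qquad\int w^2\,d|\sigma|\le81/\ell^2.\tag{9}$$

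Normalize the positive and negative parts of $\sigma\otimes a$ to get two priors on $(w,\tau)$. Since $\sum_\tau a_\tau=0$, both parts have $w$-marginal $|\sigma|/2$. Put $\omega=w/\mathbb Ew$. Since $\mathbb Ew\ge\ell^{-2}$, (8) and (9) give the following.

- Under both priors, $\mathbb E\omega=1$, $\mathbb E\omega^2\le81$ and $\omega\le\ell^2$.
- All moments of the vector $\omega P_\tau$ up to degree $\ell$ agree under the two priors.
- The two means of $\omega\,\mathbb 1[j=1]$ differ by at least $2\gamma/81$.

**The hard instances.** Group the first $2J$ classes into pairs, and draw $(\omega_i,\tau_i)$ independently for each pair from one of the priors. A data point selects pair $i$ with probability proportional to $\omega_i$. If $\tau_i=(j,C)$, its label is the $j$th class of that pair, and its seeds follow $P_{\tau_i}$ on the pair's two symbols.

Let $f$ indicate that $y$ is the first class of its pair. By Chebyshev's inequality, with probability at least $0.99$, $\mathbb Ef$ lies within $K/\sqrt J$ of the prior mean of $\omega\mathbb 1[j=1]$.

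Give the estimator, for each pair $i$ and pattern $z$, an independent Poisson count with mean $\omega_iP_{\tau_i}(z)/(20\ell)$. Given the total count, the points in random order are an i.i.d. sample. For small $c$, the total is at least $m$ with probability at least $0.99$.

The total intensity of a pair is at most $\ell/20$. Expand the probabilities of its count vectors as power series in the intensities. Terms of degree at most $\ell$ have equal means under the two priors. The terms of degree $h$, summed in absolute value over all count vectors, total at most $(\ell/10)^h/h!$. So the total variation distance between the two experiments is at most
$$J\sum_{h>\ell}\frac{(\ell/10)^h}{h!}\le Je^{-\ell}\le1/J.$$

If $\gamma$ exceeds a large enough multiple of $J^{-1/2}$, every estimator therefore errs by at least $c\gamma$ with constant probability under one of the priors. Lemma 5.2 applies, since class $k$ is unused and each source variable consists of two switches. It gives $\mathcal E_m\ge cr^\kappa$. Otherwise $r^\kappa\le K/\sqrt J\le K/\sqrt m$, and the bound $c/\sqrt m$ suffices. ∎
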